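# Sharp Rigidity and Stability for Harker's Conditions in Generalized Nash Games with Shared Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harker [6] gave conditions on a set $A$ under which every solution of a variational inequality (VI) over $A$ solves a given quasi-variational inequality (QVI). For Nash games with a closed convex shared constraint $\mathbb C$, Kulkarni and Shanbhag [7] showed that these conditions are rigid: a closed convex $A$ with nonempty interior satisfies them only if $A=\mathbb C$ and $\mathbb C$ is a cartesian product. This paper strengthens their theorem. We classify all closed convex sets, with or without interior, that satisfy Harker's conditions damped by a factor $\theta\in(0,1]$. Rigidity turns out to persist exactly for $\theta>1/2$. We then show that it is stable. If a closed $A\subseteq\mathbb C$ satisfies the undamped conditions up to a dilation by $1+\varepsilon<2$ about an interior point, then $A$ and $\mathbb C$ are within a factor $(1+\varepsilon)/(1-\varepsilon)$ of a product. This is the best factor valid for all numbers of players and all dimensions. For fixed $\theta\in(1/2,1)$ and convex $A$ of bounded asymmetry, the optimal order of the error is instead $\varepsilon\log(1/\varepsilon)$. Finally, we prove a converse to Harker's result: the solutions of the VI over a closed convex set are equilibria for all objectives only if the set satisfies his conditions for the modified QVI of [7].

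## 1 Introduction

The equilibria of a smooth convex Nash game with coupled strategy sets are the solutions of a quasi-variational inequality (QVI). Far more is known about variational inequalities (VIs), so one would like to find a fixed set $A$ such that the VI over $A$ produces equilibria. Harker [6] gave sufficient conditions on $A$ for this. When the coupling comes from a shared constraint $\mathbb C$, as in Rosen [10], Facchinei et al. [5] noticed that these conditions fail in simple examples, and proved directly that $A=\mathbb C$ nonetheless works. Kulkarni and Shanbhag [7] explained the failure with a rigidity theorem: if a closed convex set with nonempty interior satisfies Harker's conditions, then it equals $\mathbb C$, and $\mathbb C$ is cartesian. They also recovered the result of [5] by applying Harker's theorem to a modified QVI.

Other work on this reduction has weakened the assumptions on the objectives (Aussel and Dutta [1], Bueno et al. [3]). Aussel and Sagratella [2] identified a class of constraint maps, called reproducible, for which a family of VIs captures all solutions of the QVI. We are not aware of a later strengthening of the rigidity theorem itself, which leaves three questions open. Examples in [7] show that it fails without the interior assumption, but the exceptional sets are not described. It says nothing when Harker's conditions hold only approximately. And it does not determine which sets enjoy the *conclusion* of Harker's theorem.

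We answer these questions for closed convex $\mathbb C$. Harker's argument still works if the players are only required to remain in $A$ after moving a fraction $\theta$ of the way towards their individually feasible strategies. Theorem 8 classifies the closed convex sets with this property, with no interior assumption. They are the sets that no player can leave unilaterally and that are cut out by inequalities involving at most $1/\theta$ players each. In particular, the theorem of [7] holds for every $\theta>1/2$ and fails at $\theta=1/2$.

We next allow a relative error $\varepsilon$ in the conditions, measured from an interior point of $A$. For $\theta=1$ and $\varepsilon<1$, Theorem 10 places $\mathbb C$ within a factor $(1+\varepsilon)/(1-\varepsilon)$ of a product. The factor is optimal over all games, and the theorem of [7] is contained in the case $\varepsilon=0$. For $1/2<\theta<1$ and convex $A$ of bounded asymmetry, Theorem 13 gives an error of order $\varepsilon\log(1/\varepsilon)$, and the logarithm cannot be removed. Neither bound depends on the number of players or the dimension. The method also extends exact rigidity to nonconvex constraints whose interior is connected and dense (Theorem 14). Lastly, Theorem 15 shows that, for closed convex sets, Harker's conditions for the modified QVI are necessary as well as sufficient for a reduction valid for all objectives.

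Section 2 introduces the game and the sets that are closed under unilateral deviations. Section 3 contains the classification and Section 4 the stability results. Section 5 proves the converse to Harker's theorem, and Section 6 concludes.

## 2 Preliminaries

Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$, be the set of players. Player $i$ chooses $x_i\in\mathbb R^{m_i}$ and has objective $\varphi_i:\mathbb R^m\to\mathbb R$, where $m=\sum_i m_i$. We write $x^{-i}$ for the strategies of the other players. A shared constraint $\mathbb C\subseteq\mathbb R^m$ determines the maps

$$K_i(x^{-i}):=\{y_i\mid (y_i,x^{-i})\in\mathbb C\},\qquad K(x):=\prod_{i\in\mathcal N}K_i(x^{-i}).$$

**Definition 1 (Generalized Nash equilibrium)** *A tuple $x$ is a generalized Nash equilibrium if, for every $i$, $x_i$ minimizes $\varphi_i(\cdot,x^{-i})$ over $K_i(x^{-i})$.*

**Assumption 2** *Each $\varphi_i$ is continuously differentiable and convex in $x_i$. Unless stated otherwise, $\mathbb C$ is nonempty, closed and convex.*

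For a set-valued map $L$ and a function $F$, the problem $\mathrm{QVI}(L,F)$ is to find $x\in L(x)$ with $F(x)^T(y-x)\ge0$ for all $y\in L(x)$. The problem $\mathrm{VI}(A,F)$ is the case $L\equiv A$. Under Assumption 2, the equilibria are the solutions of $\mathrm{QVI}(K,F)$ with $F=(\nabla_{x_1}\varphi_1,\dots,\nabla_{x_N}\varphi_N)$. Every constant $F$ arises from linear objectives.

Let $E_i\subseteq\mathbb R^m$ be the subspace of vectors that vanish outside block $i$. Then

$$K(x)=\Big\{x+\sum_i u_i\ \Big|\ u_i\in E_i,\ x+u_i\in\mathbb C\ \text{ for all } i\Big\}.\tag{1}$$

In particular, $x\in K(x)$ if and only if $x\in\mathbb C$. A *deviation* from $x\in\mathbb C$ is a point $x+u\in\mathbb C$ with $u\in E_i$ for some $i$. Every deviation from $x$ belongs to $K(x)$. The set of deviations was used by Cavazzuti et al. [4] to characterize equilibria. We write $\mathbb P$ for the product of the projections of $\mathbb C$ on the spaces $\mathbb R^{m_i}$. Thus $\mathbb C\subseteq\mathbb P$, with equality exactly when $\mathbb C$ is cartesian.

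For a nonempty convex set $A$, let $\operatorname{ri}A$ be its relative interior and $W(A)$ the subspace parallel to its affine hull $\operatorname{aff}A$. Put

$$V_i(A):=W(A)\cap E_i,\qquad V(A):=V_1(A)\oplus\dots\oplus V_N(A).$$

So $V_i(A)$ consists of the directions in which player $i$ can move alone within $\operatorname{aff}A$.

**Definition 3 (Saturated set)** *A set $A$ is saturated if $A\subseteq\mathbb C$ and every deviation from a point of $A$ lies in $A$.*

The next lemma lists the closed convex saturated sets. It is proved in the Appendix.

**Lemma 4** *Let $A$ be nonempty, closed and convex.*

(a) *A face $G$ of $\mathbb C$ is saturated as soon as it contains all deviations from one point of $\operatorname{ri}G$.*

(b) *$A$ is saturated if and only if $A=\{x\in G\mid \Pi x\in B\}$, where $G$ is a saturated face of $\mathbb C$, $\Pi$ is the orthogonal projection on $V(G)^\perp$, and $B$ is closed and convex.*

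(c) *If $A$ is saturated and meets $\operatorname{int}\mathbb C$, then $A=\mathbb C$.*

## 3 Harker's conditions

We begin with Harker's result, in the form given in [7], and the theorem that we intend to strengthen.

**Theorem 5 (Harker [6])** *Let $A$ be nonempty, closed and convex, and suppose that $x\in L(x)\subseteq A$ for all $x\in A$. Then every solution of $\mathrm{VI}(A,F)$ solves $\mathrm{QVI}(L,F)$.*

**Theorem 6 (Kulkarni and Shanbhag [7, Theorems 5 and 6])** *If $A$ is closed and convex with nonempty interior, and $x\in K(x)\subseteq A$ for all $x\in A$, then $A=\mathbb C=\mathbb P$.*

For $\theta\in(0,1]$, consider the *damped conditions*

$$A\subseteq\mathbb C,\qquad x+\theta\,(K(x)-x)\subseteq A\quad\text{for all }x\in A.\tag{$H_\theta$}$$

Harker's conditions for $L=K$ are $(H_1)$, and for convex $A$ the conditions weaken as $\theta$ decreases. Each $(H_\theta)$ still yields his conclusion, because a solution $x$ of $\mathrm{VI}(A,F)$ satisfies $\theta F(x)^T(y-x)\ge0$ for all $y\in K(x)$.

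**Lemma 7** *Let $\mathbb C$ be any set, and let $A$ be a closed set satisfying $(H_\theta)$. Then $A$ is saturated. If $\theta<1$, then $A$ contains the segment joining any $x\in A$ to any deviation from $x$.*

**Proof :** Let $x+u$ be a deviation from $x\in A$. The set $T=\{t\in[0,1]\mid x+tu\in A\}$ is closed and contains $0$. If $t\in T$, then $x+u\in K(x+tu)$, so $t+\theta(1-t)\in T$. Iterating gives $1\in T$. Likewise, $s+\theta(t-s)\in T$ whenever $s,t\in T$. For $\theta<1$ this rules out gaps in $T$, so $T=[0,1]$. ∎

Say that a half-space $\{x\mid a^Tx\le b\}$ *involves player $i$ relative to $A$* if $a$ is not orthogonal to $V_i(A)$. When $A$ has an interior, this just means that the $i$th block of $a$ is nonzero.

**Theorem 8** *Let $A$ be nonempty, closed and convex, let $\theta\in(0,1]$, and put $k=\lfloor1/\theta\rfloor$. Then $A$ satisfies $(H_\theta)$ if and only if*

(a) *$A$ is saturated, and*

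(b) *$A$ is an intersection of closed half-spaces, each involving at most $k$ players relative to $A$.*

**Proof :** Assume (a) and (b). Let $x\in A$ and let $y=x+\sum_iu_i\in K(x)$ be as in (1). By (a), $x+u_i\in A$, so $u_i\in V_i(A)$. Let $\{w\mid a^Tw\le b\}$ be one of the half-spaces in (b). Then $a^Tu_i\le b-a^Tx$ for every $i$, and $a^Tu_i=0$ for all but at most $k$ indices. Since $b-a^Tx\ge0$,

$$a^T(x+\theta(y-x))\le a^Tx+k\theta\,(b-a^Tx)\le b.$$

This proves $(H_\theta)$.

Conversely, assume $(H_\theta)$. Lemma 7 gives (a). For (b), put $W=W(A)$. The set $\operatorname{aff}A$ is an intersection of half-spaces with normals in $W^\perp$, and these involve no player. By [9, Theorem 18.8], a full-dimensional closed convex set is the intersection of its supporting half-spaces at points where the supporting hyperplane is unique. We apply this within $\operatorname{aff}A$. It shows that $A$ is the intersection of $\operatorname{aff}A$ with half-spaces $\{w\mid a^Tw\le a^Tz\}$, where $z\in A$ and $a\in W\setminus\{0\}$ is, up to scaling, the only outer normal to $A$ at $z$ that lies in $W$. Fix such $z$ and $a$, and let $S$ be the set of players involved. We must show that $|S|\le k$.

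Consider the convex cone $D=\{d\in W\mid z+td\in A\text{ for some }t>0\}$. Its polar in $W$ is the ray through $a$, so its closure is $\{d\in W\mid a^Td\le0\}$. Being convex, $D$ therefore contains every $d\in W$ with $a^Td<0$.

Choose $v\in W$ with $a^Tv=1$ and, for $i\in S$, choose $u_i\in V_i(A)$ with $a^Tu_i=1$. Fix $\tau\in(0,1)$. The directions $-v$ and $-v+\tau u_i$ belong to $D$. Hence, for small $t>0$, the points $x:=z-tv$ and $x+t\tau u_i$, $i\in S$, all lie in $A$. By (1), $y:=x+t\tau\sum_{i\in S}u_i\in K(x)$. Now $(H_\theta)$ gives

$$a^Tz\ \ge\ a^T(x+\theta(y-x))=a^Tz-t+t\tau\theta|S|.$$

So $\tau\theta|S|\le1$. Letting $\tau\uparrow1$ yields $|S|\le k$. ∎

Thus the closed convex sets satisfying $(H_\theta)$ depend on $\theta$ only through $\lfloor1/\theta\rfloor$. For $k=1$ they are cartesian once a common parameter, which no player can change alone, is fixed.

**Corollary 9** *Let $\theta\in(1/2,1]$ and let $A$ be nonempty, closed and convex. Let $\Pi_i$ and $\Pi_0$ be the orthogonal projections on $V_i(A)$ and $V(A)^\perp$. Then $A$ satisfies $(H_\theta)$ if and only if it is saturated and*

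$$A=\{x\mid(\Pi_0x,\Pi_ix)\in A_i\ \text{ for all }i\in\mathcal N\}\tag{2}$$

*for some closed convex sets $A_i\subseteq V(A)^\perp\times V_i(A)$. If such an $A$ meets $\operatorname{int}\mathbb C$, then $A=\mathbb C=\mathbb P$.*

**Proof :** Since $a=\Pi_0a+\sum_j\Pi_ja$, a half-space involves no player other than $i$ exactly when it is given by a linear inequality in $(\Pi_0x,\Pi_ix)$. So (2) restates Theorem 8(b) for $k=1$. If $A$ meets $\operatorname{int}\mathbb C$, then $A=\mathbb C$ by Lemma 4(c). In that case $V_i(A)=E_i$ and $\Pi_0=0$, so (2) is a cartesian product. ∎

**Example 1.** Let $\mathbb C=\{x\in\mathbb R^N\mid x_1+\dots+x_k\le1\}$, with scalar strategies and $2\le k\le N$. By Theorem 8, $A=\mathbb C$ satisfies $(H_\theta)$ exactly when $\theta\le1/k$. The case $k=2$ shows that the threshold $1/2$ in Corollary 9 is sharp. □

**Example 2.** Let two players choose $(w_i,v_i)\in\mathbb R^2$ subject to $w_1=w_2$ and $|v_i|\le w_i\le1$. Then $\mathbb C$ is not cartesian, but $A=\mathbb C$ has the form (2), with the shared value of $w_1,w_2$ as parameter. So it satisfies Harker's conditions. The two exceptional sets given in [7], a single boundary point and a diagonal line, are instances of the degenerate case $V(A)=\{0\}$. □

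## 4 Approximate versions of Harker's conditions

We now let the conditions fail by a relative error $\varepsilon\ge0$. After a translation, the error is measured by dilating about the origin:

$$0\in\operatorname{int}A,\qquad A\subseteq\mathbb C,\qquad x+\theta\,(K(x)-x)\subseteq(1+\varepsilon)A\quad\text{for all }x\in A.\tag{$H_{\theta,\varepsilon}$}$$

The first result concerns $\theta=1$. It does not need $A$ to be convex or bounded, and for $\varepsilon=0$ it gives Theorem 6.

**Theorem 10** *Let $0\le\varepsilon<1$ and let $A$ be a closed set satisfying $(H_{1,\varepsilon})$. Then $(1-\varepsilon)\mathbb C\subseteq A$ and*

$$A\subseteq\mathbb C\subseteq\mathbb P\subseteq\frac{1+\varepsilon}{1-\varepsilon}\,A.$$

**Proof :** Fix $z\in\mathbb C$. For $S\subseteq\mathcal N$, let $z[S]$ be $z$ with the blocks outside $S$ replaced by zero. Put

$$T=\{t\in[0,1]\mid t\,z[S]\in A\text{ for all }S\subseteq\mathcal N\}.$$

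This set is closed and contains all sufficiently small $t>0$. We show that it is invariant under a quadratic map, and then follow that map to its fixed point.

*Step 1. If $t\in T$, then $f(t):=t(2-t)/(1+\varepsilon)\in T$.*

Let $x=tz\in A$. For each $i$, both of the points

$$t\,z[\mathcal N\setminus\{i\}]\qquad\text{and}\qquad tz+(1-t)\,t\,z[\{i\}]$$

lie in $\mathbb C$. The first is in $A$, and the second is a convex combination of $z$ and $t\,z[\{i\}]\in A$. They agree with $x$ outside block $i$, so $K_i(x^{-i})$ contains both $0$ and $t(2-t)z_i$. Therefore $t(2-t)z[S]\in K(x)\subseteq(1+\varepsilon)A$ for every $S$.

*Step 2. $1-\varepsilon\in T$.*

For $0<t<1-\varepsilon$ we have $t<f(t)<1-\varepsilon$, and $1-\varepsilon$ is the only positive fixed point of $f$. So the iterates of a small positive $t\in T$ converge to $1-\varepsilon$, which lies in $T$ by closedness.

*Step 3. The inclusions hold.*

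As $z\in\mathbb C$ was arbitrary, taking $S=\mathcal N$ gives $(1-\varepsilon)\mathbb C\subseteq A$. Taking $S=\{i\}$ gives $(1-\varepsilon)z_i\in K_i(0)$ for all $z\in\mathbb C$ and all $i$. Hence $(1-\varepsilon)\mathbb P\subseteq K(0)\subseteq(1+\varepsilon)A$. ∎

Neither the factor nor the range of $\varepsilon$ can be improved uniformly over games, even when $A=\mathbb C$ is a polytope.

**Proposition 11** *Suppose that either $0<\varepsilon<1$ and $0<\mu<(1+\varepsilon)/(1-\varepsilon)$, or $\varepsilon\ge1$ and $\mu>0$. Then there is a game whose shared constraint is a polytope $\mathbb C$ such that $A=\mathbb C$ satisfies $(H_{1,\varepsilon})$ and $\mathbb P\not\subseteq\mu\mathbb C$.*

**Proof :** Choose $0<r<\min(\varepsilon,1)$ such that $c:=(1-r)/(1+r)<1/\mu$. Then choose an integer $M\ge1/c$ so large that

$$\lambda:=1+r+\frac{6}{M(1-r)}\le1+\varepsilon.$$

There are $2M$ players. Of these, $M$ choose vectors $(w_{ig})_{g=1}^M\in\mathbb R^M$, for $i=1,\dots,M$, and $M$ choose scalars $s_g$, for $g=1,\dots,M$. Call $s_g,w_{1g},\dots,w_{Mg}$ the coordinates of *group $g$*, and put $\bar w_g=\frac1M\sum_iw_{ig}$. Define $\mathbb C$ by

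$$t-r\bar w_g\le1-r,\quad\ \bar w_g-rt\le1-r\qquad\text{for each $g$ and each coordinate $t$ of group }g,\tag{3}$$

$$-t\le\frac1M\ \text{ for each coordinate }t,\qquad\sum_gw_{ig}\le1\ \text{ for each }i,\tag{4}$$

$$\frac1M\sum_gs_g\le c.\tag{5}$$

The origin is an interior point. Averaging the first inequality of (3) over $t=w_{1g},\dots,w_{Mg}$ gives $\bar w_g\le1$, and hence $t\le1$. So all coordinates lie in $[-1/M,1]$, and a deviation changes each $\bar w_g$ by at most $2/M$.

*Step 1. $K(x)\subseteq\lambda\mathbb C$ for all $x\in\mathbb C$.*

Let $y\in K(x)$, fix $g$, and put $\omega=\bar w_g(x)$. Each coordinate $t$ of $y$ in group $g$ is also a coordinate of a deviation from $x$. Applying (3) and (4) to that deviation gives

$$t\le1-r+r\omega+\frac2M,\qquad rt\ge\max(\omega-1+r,\,0)-\frac2M.\tag{6}$$

By averaging, (6) also holds with $\bar w_g(y)$ in place of $t$. So both left-hand sides in (3), evaluated at $y$, are at most

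$$1-r+r\omega-\max(\omega-1+r,0)+\frac4M\ \le\ (1-r)(1+r)+\frac4M\ \le\ \lambda(1-r),$$

because the first expression is largest at $\omega=1-r$. Each inequality in (4) concerns a single player, so it holds at $y$. Finally, (4) gives $\sum_g\bar w_g(x)\le1$. By (6), the left-hand side of (5) at $y$ is then at most $1-r+3/M\le\lambda c$. Thus $y\in\lambda\mathbb C\subseteq(1+\varepsilon)\mathbb C$.

*Step 2. $\mathbb P\not\subseteq\mu\mathbb C$.*

For each $g$, the point equal to $1$ on group $g$ and $0$ elsewhere lies in $\mathbb C$, since $1/M\le c$. As $0\in\mathbb C$ too, $\mathbb P$ contains the point with all $s_g=1$ and all $w_{ig}=0$. By (5) and $\mu c<1$, this point is not in $\mu\mathbb C$. ∎

We turn to the damped conditions. By Example 1, nothing like Theorem 10 can hold for $\theta\le1/2$. For $\theta>1/2$, the next lemma approximates an undamped move by rounds of damped ones. The number of rounds needed does not depend on $N$.

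**Lemma 12** *Let $\theta\in(1/2,1)$, $\eta=2\theta-1$, $q=1+3\eta^2/4$ and $\lambda\ge1$. Let $A\subseteq\mathbb C$ be sets, not necessarily convex, such that $A\subseteq\lambda A$, $\mathbb C\subseteq\lambda\mathbb C$, and*

$$w+\theta(K(w)-w)\subseteq\lambda A\quad\text{for all }w\in A.$$

*Let $x\in A$ and $u_i\in E_i$ satisfy $[x,x+u_i]\subseteq\mathbb C$ for all $i$. If $n\ge0$ is an integer, $t\in[0,1)$ and $(1-t)^2>q^{-n}$, then $x+t\sum_iu_i\in\lambda^nA$.*

**Proof :** For $s\in[0,1]^N$ put $X(s)=x+\sum_is_iu_i$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and let $\mathcal S=\bigcup_i[0,e_i]$, so that $X(\mathcal S)\subseteq\mathbb C$. For $s\in[0,1)^N$ define

$$\Psi(s)=\min_{i\ne j}(1-s_i)(1-s_j)\in(0,1].$$

Say that $s'$ *precedes* $s$ if $s'\in[0,1)^N$ and $\Psi(s')\ge q\Psi(s)$.

*Step 1. Every $s\in[0,1)^N$ can be written as $p+\theta d$, where $p$ is zero or precedes $s$, and each $p+d_ie_i$ lies in $\mathcal S$ or precedes $s$.*

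Put $r_i=1-s_i$ and relabel so that $r_1\le\dots\le r_N$. Then $\Psi(s)=r_1r_2$. Let $\alpha=1+\theta\eta$ and $\beta=1-(1-\theta)\eta$, so that

$$\alpha^2\ge\alpha\beta=1+\eta^2\big(1-\theta(1-\theta)\big)\ge q.$$

Suppose first that $r_2\le1/\alpha$. Put $\tilde r_i=\min(r_i,1/\alpha)$ and

$$p_i=1-\alpha\tilde r_i=\max(0,\,s_i-\theta\eta r_i),\qquad d_i=(s_i-p_i)/\theta\in[0,\eta r_i].$$

Then $1-p_i-d_i=r_i-(1-\theta)d_i\ge\beta\tilde r_i>0$. Since $\min_{i\neq j}\tilde r_i\tilde r_j=r_1r_2$, we get $\Psi(p)=\alpha^2\Psi(s)$ and $\Psi(p+d_ie_i)\ge\alpha\beta\Psi(s)$. All these points precede $s$.

Suppose next that $r_2>1/\alpha$. For $j\ge2$ we have $s_j<1-1/\alpha<\theta\eta$, and we put $p_j=0$ and $d_j=s_j/\theta<\eta$. If $s_1\le\theta$, put $p_1=0$ and $d_1=s_1/\theta$. Then $p=0$ and every $p+d_ie_i$ lies in $\mathcal S$. If $s_1>\theta$, put $d_1=r_1/(1-\theta)\in(0,1)$ and $p_1=1-d_1$. Then $p_1+\theta d_1=s_1$ and $p+d_1e_1=e_1\in\mathcal S$. Moreover, for $j\ge2$,

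$$\Psi(p)\ge\Psi(p+d_je_j)=d_1(1-d_j)\ge d_1(1-\eta)=2r_1\ge q\Psi(s).$$

*Step 2. If $s\in[0,1)^N$ and $\Psi(s)>q^{-n}$, then $X(s)\in\lambda^nA$.*

We use induction on $n$, the case $n=0$ being vacuous. For $n\ge1$, take $p,d$ from Step 1. The induction hypothesis, together with $x\in A\subseteq\lambda^{n-1}A$ and $X(\mathcal S)\subseteq\mathbb C\subseteq\lambda^{n-1}\mathbb C$, gives

$$X(p)\in\lambda^{n-1}A,\qquad X(p)+d_iu_i\in\lambda^{n-1}\mathbb C\quad\text{for all }i.$$

So $w=\lambda^{1-n}X(p)$ lies in $A$, and $w+\lambda^{1-n}\sum_id_iu_i\in K(w)$ by (1). It follows that $\lambda^{1-n}X(s)=w+\theta\lambda^{1-n}\sum_id_iu_i\in\lambda A$.

The lemma is the case $s=(t,\dots,t)$. ∎

**Theorem 13** *Let $\theta\in(1/2,1)$ and $0<\varepsilon\le1/3$. Let $A$ be a closed convex set satisfying $(H_{\theta,\varepsilon})$, with $-A\subseteq\kappa A$ for some $\kappa\ge1$. If*

$$\Delta:=\frac{\varepsilon\log(\kappa/\varepsilon)}{(2\theta-1)^2}\le\frac1{40},$$

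*then $A\subseteq\mathbb C\subseteq\mathbb P\subseteq(1+35\Delta)A$.*

**Proof :** Put $\lambda=1+\varepsilon$ and $\ell=\log(\kappa/\varepsilon)\ge1$, and let $\eta,q$ be as in Lemma 12. By concavity of the logarithm, $\log q\ge\eta^2\log(7/4)\ge\eta^2/2$. So $n=\lceil2\ell/\log q\rceil$ satisfies $n\le5\ell/\eta^2$ and $q^{-n}\le(\varepsilon/\kappa)^2$.

Let $x\in A$ and $y\in K(x)$. As $A$ and $\mathbb C$ are convex and contain $0$, Lemma 12 applies for every $t\in[0,1-\varepsilon/\kappa)$. By closedness,

$$x+(1-\varepsilon/\kappa)(y-x)\in\lambda^nA.$$

Also $\theta(y-x)\in\lambda A-x\subseteq(\lambda+\kappa)A$, so $y-x\in6\kappa A$. Adding the remaining part $(\varepsilon/\kappa)(y-x)$ gives $y\in(\lambda^n+6\varepsilon)A$.

Now $\varepsilon\le\Delta$, and $\lambda^n\le e^{5\Delta}\le1+6\Delta$ because $5\Delta\le1/8$. Hence $A$ satisfies $(H_{1,12\Delta})$. Theorem 10 completes the proof, since $(1+12\Delta)/(1-12\Delta)\le1+35\Delta$. ∎

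The logarithm, which is absent when $\theta=1$, is needed for every $\theta\in(1/2,1)$. This is so even with two scalar players and $\kappa=1$.

**Example 3.** For $0<\gamma<1/4$, consider the compact, convex, symmetric set

$$\mathbb C=\{(a,b)\mid|a|<1,\ h(a,b)\le1\},\qquad h(a,b)=|b|+\gamma\log\frac1{1-|a|}.$$

Let $x=(a,b)\in\mathbb C$, $y\in K(x)$ and $w=x+\theta(y-x)$. Since $|y_1|<1$, we have $1-|w_1|\ge(1-\theta)(1-|a|)$. Also $(a,w_2)\in\mathbb C$ by convexity. So

$$h(w)\le h(a,w_2)+\varepsilon\le1+\varepsilon,\qquad\text{where }\varepsilon:=\gamma\log\frac1{1-\theta}.$$

As $h$ is convex and $h(0)=0$, this gives $w\in(1+\varepsilon)\mathbb C$. Thus $A=\mathbb C$ satisfies $(H_{\theta,\varepsilon})$.

On the other hand, $(1-\gamma,1)\in\mathbb P$. Suppose that $\mathbb P\subseteq\mu\mathbb C$ with $\mu\geq1$, and put $\delta=1-1/\mu$. Then $(1-\delta)(1-\gamma,1)\in\mathbb C$, which gives $\delta\ge\gamma\log\frac1{\gamma+\delta}$. So either $\delta>\sqrt\gamma$ or $\delta\ge\gamma\log\frac1{2\sqrt\gamma}$. In both cases

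$$\mu-1\ge\delta\ge\frac\gamma2\log\frac1{4\gamma}.$$

For fixed $\theta$, this is of order $\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. □

With $\lambda=1$, Lemma 12 also shows that exact rigidity does not rest on convexity.

**Theorem 14** *Let $\mathbb C\subseteq\mathbb R^m$ be any set, and let $A$ be a closed set satisfying $(H_\theta)$ for some $\theta\in(1/2,1]$. Then $A$ satisfies $(H_1)$. If, in addition, $\operatorname{int}\mathbb C$ is connected and dense in $\mathbb C$, and $A$ meets $\operatorname{int}\mathbb C$, then $A=\mathbb C=\mathbb P$.*

**Proof :** For the first claim we may assume $\theta<1$. Let $x\in A$ and $y=x+\sum_iu_i\in K(x)$. By Lemma 7, each segment $[x,x+u_i]$ lies in $\mathbb C$. Lemma 12 with $\lambda=1$ gives $x+t(y-x)\in A$ for all $t\in[0,1)$, so $y\in A$.

For the second claim we follow the local constancy argument of [7, proof of Theorem 6]. Take $x\in A\cap\operatorname{int}\mathbb C$ and put $B=K(x)\subseteq A$. Since $A$ is saturated, the factors of $B$ are sections of $A$, so $B$ is closed. If $y\in B$, then $B$ is a cartesian subset of $\mathbb C$ containing $y$, whence $B\subseteq K(y)$. In particular $x\in K(y)$, and exchanging $x$ and $y$ gives $K(y)=B$.

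For $y\in\operatorname{int}\mathbb C$, the set $K(y)$ is a neighbourhood of $y$. So $B\cap\operatorname{int}\mathbb C$ is nonempty, open and closed in $\operatorname{int}\mathbb C$. Connectedness and density give $\mathbb C\subseteq B\subseteq A\subseteq\mathbb C$, and $B$ is cartesian. ∎

## 5 The modified QVI and a converse to Harker's result

We return to closed convex $\mathbb C$. Kulkarni and Shanbhag [7] showed that $\mathrm{QVI}(K\cap\mathbb C,F)$ has the same solutions as $\mathrm{QVI}(K,F)$, and that $A=\mathbb C$ satisfies Harker's conditions for this modified problem. They also noted that no other closed convex set with an interior does so. We now show that their route reaches every closed convex set for which the reduction is valid regardless of the objectives.

**Theorem 15** *For a nonempty closed convex set $A\subseteq\mathbb R^m$, the following are equivalent:*

(a) *for every $F$, every solution of $\mathrm{VI}(A,F)$ solves $\mathrm{QVI}(K,F)$;*

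(b) *the same holds for every constant $F$;*

(c) *$A$ is saturated, that is, it has the form in Lemma 4(b);*

(d) *$A$ satisfies $(H_{1/N})$;*

(e) *$x\in K(x)\cap\mathbb C\subseteq A$ for all $x\in A$.*

**Proof :** Clearly (a) implies (b). Averaging the $N$ deviations in (1) shows that (c) implies (d), and we saw in Section 3 that (d) implies (a).

"(b) ⇒ (c)" Taking $F=0$ gives $A\subseteq\mathbb C$. Suppose that $x+u\notin A$ is a deviation from $x\in A$. Pick $x^0\in\operatorname{ri}A$. Replacing $x$ by $(1-t)x^0+tx$ and $u$ by $tu$, with $t<1$ close to $1$, we may assume $x\in\operatorname{ri}A$.

If $u\notin W(A)$, choose $c\in W(A)^\perp$ with $c^Tu<0$. Then $x$ solves $\mathrm{VI}(A,c)$ but not $\mathrm{QVI}(K,c)$, contrary to (b).

If $u\in W(A)$, let $z=x+su$ be the last point of $[x,x+u]$ in $A$. Then $0<s<1$ and $z\notin\operatorname{ri}A$. By the supporting hyperplane theorem [9, Theorem 11.6], there is $c$ such that $w\mapsto c^T(w-z)$ is nonnegative and not identically zero on $A$. This function is positive at $x\in\operatorname{ri}A$, so $c^Tu<0$. Now $z$ solves $\mathrm{VI}(A,c)$, while $x+u\in K(z)$ and $c^T(x+u-z)<0$. This again contradicts (b).

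"(c) ⇔ (e)" Deviations from $x\in\mathbb C$ lie in $K(x)\cap\mathbb C$, so (e) implies (c). Conversely, write $A$ as in Lemma 4(b). Every $x\in A$ lies in $K(x)\cap\mathbb C$. Let $y=x+\sum_iu_i\in K(x)\cap\mathbb C$. As $G$ is saturated, $u_i\in V_i(G)$ for all $i$. Hence $\Pi y=\Pi x$ and $y\in\mathbb C\cap\operatorname{aff}G=G$, so $y\in A$. ∎

## 6 Concluding remarks

For games with a closed convex shared constraint, we have described all closed convex sets that satisfy Harker's hypotheses, damped or not, and all those that satisfy his conclusion for every choice of objectives. The rigidity found by Kulkarni and Shanbhag has three regimes. For $\theta=1$ it is stable, with the sharp factor $(1+\varepsilon)/(1-\varepsilon)$. For $1/2<\theta<1$ it is stable for convex sets of bounded asymmetry, with the sharp order $\varepsilon\log(1/\varepsilon)$. For $\theta\le1/2$ it gives way to a bound on the number of players per constraint.

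Two quantitative questions remain. The examples in Proposition 11 use a growing number of players, so we have not determined the best factor in Theorem 10 for a fixed $N$. We also do not claim that the dependence on $\theta$ and $\kappa$ in Theorem 13 is optimal.

## A Proof of Lemma 4

(a) Suppose that all deviations from $x^0\in\operatorname{ri}G$ lie in $G$, and let $z+u$ be a deviation from $z\in G$. Write $x^0=tz+(1-t)z'$ with $z'\in G$ and $t\in(0,1)$. Then $x^0+tu=t(z+u)+(1-t)z'$ is a deviation from $x^0$, so it lies in $G$. As $G$ is a face, $z+u\in G$.

(b) Suppose that $A$ has the stated form, and let $x+u$ be a deviation from $x\in A$. Then $x+u\in G$, so $u\in V(G)$ and $\Pi(x+u)=\Pi x$. Thus $x+u\in A$.

Conversely, let $A$ be saturated and pick $x^0\in\operatorname{ri}A$. Let $G$ be the face of $\mathbb C$ whose relative interior contains $x^0$. Then $A\subseteq G$ and $\operatorname{ri}A\subseteq\operatorname{ri}G$ [9, Theorems 18.1, 18.2 and Corollary 6.5.2]. By (a), $G$ is saturated. We claim that

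$$G\cap(x+V(G))\subseteq A\qquad\text{for all }x\in\operatorname{ri}A.\tag{7}$$

Let $w=x+\sum_iv_i\in G$ with $v_i\in V_i(G)$, and let $p$ be the last point of $[x,w]$ in $A$. If $p\ne w$, then $p\in\operatorname{ri}G$, so $p+\delta v_i\in G$ for all $i$ and small $\delta>0$. These points are deviations from $p$, so they lie in $A$. So does their average $p+(\delta/N)(w-x)$, contradicting the choice of $p$. This proves (7).

Let $B$ be the closure of $\Pi A$. Then $\operatorname{ri}B=\Pi(\operatorname{ri}A)$ [9, Theorems 6.3 and 6.6], and clearly $A\subseteq\{w\in G\mid\Pi w\in B\}$. For the reverse inclusion, take $w\in G$ with $\Pi w\in B$. For $t\in(0,1)$, the point $w_t=(1-t)w+tx^0$ lies in $G$, and $\Pi w_t\in\operatorname{ri}B$. So $w_t\in x+V(G)$ for some $x\in\operatorname{ri}A$, and (7) gives $w_t\in A$. Letting $t\downarrow0$ yields $w\in A$.

(c) The face $G$ in (b) meets $\operatorname{int}\mathbb C$, so $G=\mathbb C$ and $V(G)=\mathbb R^m$. Hence $\Pi=0$, and since $A$ is nonempty, $A=\mathbb C$. ∎
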